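\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How far dynamic windows can extend the convergence\\
of the semi-conjugate gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

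\begin{abstract}
For a real positive definite matrix $A$, let $\tau(A)$ be the spectral radius of the skew-symmetric part of $A^{-1}$ divided by the least eigenvalue of its symmetric part. Huang, Dai, Orban and Saunders proved that the semi-conjugate gradient method with a sliding window converges if $\tau(A)<1$, and they proposed changing the window dynamically. We study how far this can raise the constant $1$, in exact arithmetic and in the worst case over dimensions and right-hand sides. No rule that keeps a window of at most $w$ consecutive directions can raise it beyond $\cot(\pi/(2w+2))\sim 2w/\pi$. Discarding the older half of the window whenever it is full raises it to at least $(1/2-o(1))w$. Discarding the whole window gives the restarted full orthogonalization method FOM($w$), and then the best constant has order exactly $w^{2/3}$. More generally, if $m\nu$ directions are periodically discarded and $\nu-1$ are kept, it has order exactly $\nu m^{2/3}$. For FOM($m$) on normal matrices we find the best constant for every $m$. It is the positive root of $\tau^m=(1+\sqrt{1+\tau^2})^{m-1}$, which is asymptotic to $m/\log m$.
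\end{abstract}

\noindent\textbf{AMS classification.} 15A06, 15A60, 41A50, 65F10

\section{Introduction}

Our subject is the iterative solution, with limited storage, of
\begin{equation}\label{sys}
  Ax=b,
\end{equation}
where $A\in\R^{n\times n}$ satisfies $x^TAx>0$ for $x\ne0$ but need not be symmetric. The inverse $B=A^{-1}$ is then positive definite as well. Let $H$ and $S$ be the symmetric and skew-symmetric parts of $B$, and put
\[
  \tau(A)=\frac{\rho(S)}{\lambda_{\min}(H)},\qquad
  \kappa=\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)}.
\]

Semi-conjugate direction methods for \eqref{sys} are due to Yuan, Golub, Plemmons and Cec\'ilio \cite{YGPC}, and a limited-memory version to Dai and Yuan \cite{DY}. Huang, Dai, Orban and Saunders \cite{HDOS} showed that the semi-conjugate gradient method (SCG) has the same iterates as the full orthogonalization method (FOM) \cite{Saad}. They also proved that its sliding window implementation (SWI) converges when $\tau(A)<1$ \cite[Theorem 3.1]{HDOS}. This condition puts no restriction on $n$ or $\kappa$, but it does not improve when more directions are stored. Among the topics that they leave for future work is a window whose width changes during the iteration.

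Some hypothesis on $A$ is needed. The generalized conjugate residual method converges for all positive definite matrices when it is truncated or restarted \cite{EES}, but Galerkin methods do not. Frommer, G\"uttel and Schweitzer \cite{FGS} used a shifted cyclic permutation to show that restarted FOM can diverge on a normal positive definite matrix, and Schweitzer \cite{Sch} showed that, for general matrices, its initial residual norms can be prescribed. Polynomial bounds such as those of \cite{Saad} give convergence for long enough cycles, with a length that depends on the conditioning. Combinations of truncation and restarting were used by Notay \cite{Notay} in the flexible conjugate gradient method. For restarted or dynamically truncated SCG, we know of no earlier convergence condition that is independent of the conditioning and weakens as the window grows.

Here we ask by how much a dynamic window can improve the theorem of Huang et al. The \emph{threshold} of a method is the supremum of all $t$ such that the method converges for every $n$, every positive definite $A$ with $\tau(A)<t$, and every $b$. A window always consists of consecutive directions, ending with the newest. We prove the following results in exact arithmetic.
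\begin{enumerate}
\item Every rule that holds at most $w$ directions, however adaptive, has threshold at most $\cot(\pi/(2w+2))$. Dropping the older half of a full window gives a threshold of at least $\sqrt{\lceil w/2\rceil^2-1}$. The ratio of these bounds tends to $4/\pi$ (Corollary~\ref{cor:best}).
\item If $m\nu$ directions are periodically dropped and $\nu-1$ are kept, the threshold lies between $\frac1{11}\nu m^{2/3}$ and $C\nu m^{2/3}$, where $C$ is an absolute constant (Theorem~\ref{thm:main}). In particular, the threshold of restarted FOM($m$) has order $m^{2/3}$.
\item Within the class of normal matrices, the threshold of FOM($m$) is the positive root of $\tau^m=(1+\sqrt{1+\tau^2})^{m-1}$ (Theorem~\ref{thm:normal}). It grows like $m/\log m$.
\end{enumerate}
The upper bound in the first result is a simple variant of the cyclic example of \cite{FGS}. The other two results show that this example is far from the worst one for restarted FOM. They also show that for large $m$ the worst matrices are not normal, although $\tau(A)$ depends only on the field of values of $A^{-1}$.

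Section~\ref{sec:dwi} describes dynamic windows and gives the bound that applies to all of them. Section~\ref{sec:conv} proves convergence when directions are dropped in blocks. Section~\ref{sec:restart} treats the restarted method and constructs the divergent examples. Section~\ref{sec:lift} transfers them to block windows, and Section~\ref{sec:con} lists some remaining questions.

\subsection*{Notation}
We write $\norm{\cdot}$ for the 2-norm, $\rho(\cdot)$ for the spectral radius, $e_i$ for the $i$th coordinate vector and $e$ for the vector of ones. The matrix $\Sigma_k\in\R^{k\times k}$ has entries $\operatorname{sign}(i-j)$. The real polynomials of degree at most $m$ form $\Pc_m$, and $\Kc_m(A,r)=\spn\{r,Ar,\dots,A^{m-1}r\}$. If $x_\star$ solves \eqref{sys} and $x_k$ is an iterate, then
\[
  r_k=b-Ax_k,\qquad s_k=x_{k+1}-x_k,\qquad
  E_k=(x_\star-x_k)^TA(x_\star-x_k)=r_k^THr_k .
\]
Termination with $r_k=0$ counts as convergence.

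\section{The dynamic window implementation of SCG}\label{sec:dwi}

Algorithm~\ref{alg} differs from SWI only in that the index $a_k$ of the oldest stored direction is free.

\begin{algorithm}[ht]
\caption{DWI: Dynamic window implementation of SCG}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_0=0$, $r_0=b$ and $a_{-1}=0$.
\FOR{$k=0,1,\dots$, as long as $r_k\ne0$}
\STATE Choose an integer $a_k$ with $a_{k-1}\le a_k\le k$.
\STATE Find $p_k\in r_k+\spn\{p_{a_k},\dots,p_{k-1}\}$ with $p_i^TAp_k=0$ for $a_k\le i<k$.
\STATE Set $\alpha_k=p_k^Tr_k/p_k^TAp_k$, \ $x_{k+1}=x_k+\alpha_kp_k$ \ and \ $r_{k+1}=r_k-\alpha_kAp_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{window rule} is any way of choosing $a_k$. It may depend on $A$, $b$ and the whole history. It has \emph{width} $w$ if always $k-a_k+1\le w$. We count the new direction, so \cite[Algorithm 4]{HDOS} with parameter $m$ has width $m+2$. As in that algorithm, one product with $A$ per step suffices if the vectors $Ap_i$ are stored.

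The first lemma extends the basic properties of SWI \cite[Section 3]{HDOS} to all rules.

\begin{lem}\label{lem:gal}
If $r_0,\dots,r_k$ are nonzero, then step $k$ of DWI is well defined, $\alpha_k>0$, and $p_{a_k},\dots,p_k$ form a basis of
\[
  \Wc_k=\spn\{s_{a_k},\dots,s_{k-1},r_k\}.
\]
Moreover, $x_{k+1}$ is the only point of $x_k+\Wc_k$ whose residual is orthogonal to $\Wc_k$.
\end{lem}

\begin{proof}
We use induction on $k$. For $a_k\le i<j<k$ we have $a_j\le i$, so $p_i^TAp_j=0$. Thus $(p_i^TAp_j)_{a_k\le i,j<k}$ is lower triangular with a positive diagonal, and $p_k$ exists and is unique. By the induction hypothesis $r_k\perp p_{a_k},\dots,p_{k-1}$. Hence $p_k^Tr_k=\norm{r_k}^2>0$, which gives $\alpha_k>0$ and the statement about the basis. For $a_k\le i<k$ we get $p_i^Tr_{k+1}=p_i^Tr_k-\alpha_kp_i^TAp_k=0$, and the choice of $\alpha_k$ gives $p_k^Tr_{k+1}=0$. Uniqueness follows because $A$ is positive definite.
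\end{proof}

Multiplying $A$ by a positive number does not change $\tau(A)$ or $\kappa$, nor the residuals that belong to a given sequence $\{a_k\}$. In convergence proofs we may therefore assume that $\lambda_{\min}(H)=1$.

\begin{lem}\label{lem:pair}
Let $\lambda_{\min}(H)=1$ and $a_{j-1}\le i<j$. Then $\norm{r_j}\le\norm{B}\norm{r_i}$ and
\begin{equation}\label{pair}
  E_i-E_j\ge\norm{r_i}^2+\norm{r_j}^2-2r_i^T(I-S)r_j .
\end{equation}
If also $a_i=a_{j-1}$, then $r_i^Tr_j=0$.
\end{lem}

\begin{proof}
The vector $B(r_i-r_j)=s_i+\dots+s_{j-1}$ lies in $\Wc_{j-1}$, and so is orthogonal to $r_j$. Thus $\norm{r_j}^2\le E_j=r_j^TBr_i$, which gives the first claim. It also follows that
\[
  (r_i-r_j)^TH(r_i-r_j)=r_i^TB(r_i-r_j)
  =E_i-r_j^TBr_i-2r_i^TSr_j=E_i-E_j-2r_i^TSr_j .
\]
The left side is at least $\norm{r_i-r_j}^2$, which proves \eqref{pair}. If $a_i=a_{j-1}$, then $r_i\in\Wc_i\subseteq\Wc_{j-1}$, so $r_i\perp r_j$.
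\end{proof}

With $j=i+1$ we obtain $E_i-E_{i+1}\ge(1-\tau(A))(\norm{r_i}^2+\norm{r_{i+1}}^2)$. Summation over $i$ recovers \cite[Theorem 3.1]{HDOS} for all rules.

\begin{cor}\label{cor:one}
Every window rule has threshold at least $1$.
\end{cor}

\subsection{The threshold is at most linear in the width}

The next example makes the residuals run through an orthonormal basis. The same device appears in \cite{FGS} for restarted FOM and in \cite{KDG} for subspace minimization of convex functions.

\begin{theorem}\label{thm:univ}
Let $A=(I+\Sigma_{w+1})^{-1}$ and $b=e_1$. Then $A$ is positive definite, $\tau(A)=\cot\frac{\pi}{2w+2}$, and every window rule of width $w$ gives $\norm{r_k}=1$ for all $k$.
\end{theorem}

\begin{proof}
Define the orthogonal matrix $Q$ by $Qe_i=e_{i+1}$ for $i\le w$ and $Qe_{w+1}=-e_1$. Inspection of the columns gives $(I+\Sigma_{w+1})(I-Q)=2I$, so $A=(I-Q)/2$. We have $H=I$, and the eigenvalues of $B$ are $2/(1-e^{\ii\phi})=1+\ii\cot(\phi/2)$, where $\phi$ is an odd multiple of $\pi/(w+1)$. This gives $\tau(A)$.

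Any $w+1$ consecutive vectors $Q^ke_1$ are orthonormal. Suppose that $r_i=Q^ie_1$ for $i\le k$ and $p_i=r_i$ for $i<k$. If $a_k\le i<k$, then $k+1-i\le w$, so $p_i^TAr_k=\frac12r_i^T(r_k-Qr_k)=0$. Therefore $p_k=r_k$, $\alpha_k=2$ and $r_{k+1}=Qr_k$.
\end{proof}

\section{Convergence analysis of block windows}\label{sec:conv}

Fix integers $m,\nu\ge1$. The \emph{block window implementation} BWI($m,\nu$) lets the window grow to $w=(m+1)\nu-1$ directions, drops the oldest $m\nu$ of them, and repeats. Thus $a_k=0$ for $k<\nu-1$, and for $c=0,1,\dots$,
\begin{equation}\label{rule}
  a_k=cm\nu\qquad\text{if}\quad cm\nu+\nu-1\le k\le(c+1)m\nu+\nu-2 .
\end{equation}
BWI($1,\nu$) drops the older half of the window. BWI($m,1$) is SCG restarted every $m$ steps, which is FOM($m$) by \cite[Theorem 2.2]{HDOS}.

In this section we assume that $\lambda_{\min}(H)=1$ and that no residual vanishes. \emph{Cycle $c$} consists of the indices from $cm\nu$ to $(c+1)m\nu+\nu-1$. Let $\Fc_c$ be the set of its first $\nu$ indices. Its last $\nu$ indices then form $\Fc_{c+1}$, and we call the other $(m-1)\nu$ indices \emph{interior}. Lemma~\ref{lem:pair} and \eqref{rule} give three facts:
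\begin{itemize}
\item inequality \eqref{pair} holds for all $i<j$ in one cycle;
\item the residuals with indices in $\Fc_c$ are mutually orthogonal;
\item the interior residuals of one cycle are mutually orthogonal.
\end{itemize}

We average \eqref{pair} with the weights of minimal residual smoothing \cite{ZW}. These weights enter only the analysis. If $\Ic$ is a set of indices of mutually orthogonal residuals, put
\[
  g_\Ic=\Big(\sum_{i\in\Ic}\norm{r_i}^{-2}\Big)^{-1/2},\qquad
  \omega_i=\frac{g_\Ic^2}{\norm{r_i}^2},\qquad
  r_\Ic=\sum_{i\in\Ic}\omega_ir_i,\qquad
  E_\Ic=\sum_{i\in\Ic}\omega_iE_i .
\]

\begin{lem}\label{lem:avg}
We have $\norm{r_\Ic}=g_\Ic$ and $E_\Ic\le\kappa|\Ic|g_\Ic^2$. If $\Ic$ and $\Jc$ are two such sets in one cycle and $\max\Ic<\min\Jc$, then
\begin{equation}\label{avg}
  E_\Ic-E_\Jc\ge|\Ic|g_\Ic^2+|\Jc|g_\Jc^2-2r_\Ic^T(I-S)r_\Jc .
\end{equation}
\end{lem}

\begin{proof}
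The weights satisfy $\sum\omega_i=1$, $\sum\omega_i\norm{r_i}^2=|\Ic|g_\Ic^2$ and $\sum\omega_i^2\norm{r_i}^2=g_\Ic^2$. The first two claims follow from orthogonality and from $E_i\le\kappa\norm{r_i}^2$. To get \eqref{avg}, multiply \eqref{pair} by $\omega_i\omega_j$ and sum over $\Ic\times\Jc$.
\end{proof}

Averaging has multiplied the positive terms of \eqref{pair} by the sizes of the sets, while the cross term has kept its form. The next theorem exploits this gain.

\begin{theorem}\label{thm:conv}
Let $J=\lfloor((m-1)/2)^{1/3}\rfloor$ and $t_m=\max\{1,J^2/2\}$. If $A$ is positive definite and
\[
  \theta:=\frac{\sqrt{1+\tau(A)^2}}{\nu\,t_m}<1,
\]
then BWI($m,\nu$) converges for every $b$. Unless it terminates,
\begin{equation}\label{rate}
  E_{\Fc_{c+1}}\le\frac{\kappa-(1-\theta)}{\kappa+(1-\theta)}\,E_{\Fc_c},\qquad c\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Write $\Fc=\Fc_c$ and $\Fc'=\Fc_{c+1}$, and note that $\norm{I-S}=\theta\nu t_m$. We first prove that
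\begin{equation}\label{drop}
  E_\Fc-E_{\Fc'}\ge(1-\theta)\,\nu\,(g_\Fc^2+g_{\Fc'}^2).
\end{equation}
If $J\le1$, then $t_m=1$, and \eqref{drop} follows from \eqref{avg} for the pair $\Fc,\Fc'$.

Let $J\ge2$, so that $\norm{I-S}=\theta\nu J^2/2$. Since $2J^3\le m-1$, the interior of the cycle contains $2J$ successive disjoint intervals $\Ic_1,\dots,\Ic_{2J}$ of $\nu J^2$ indices each. Write $g_l=g_{\Ic_l}$. By \eqref{avg},
\begin{equation}\label{link}
  E_{\Ic_l}-E_{\Ic_{l+1}}\ge\tfrac12\nu J^2(g_l^2+g_{l+1}^2).
\end{equation}
Comparison of coefficients verifies the identity
\[
  E_\Fc-E_{\Ic_J}=\sum_{l=1}^{J}\frac{2l-1}{J^2}\,(E_\Fc-E_{\Ic_l})
   +\sum_{l=1}^{J-1}\frac{l^2}{J^2}\,(E_{\Ic_l}-E_{\Ic_{l+1}}).
\]
Apply \eqref{avg} in the first sum and \eqref{link} in the second. With $v=J^{-2}\sum_{l\le J}(2l-1)r_{\Ic_l}$, this gives
\[
  E_\Fc-E_{\Ic_J}+\tfrac12\nu J^2g_J^2
  \ge\nu g_\Fc^2-2r_\Fc^T(I-S)v
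   +\nu\sum_{l=1}^J\Big(2l-1+\frac{l^2+(l-1)^2}{2}\Big)g_l^2 .
\]
Put $G=(\sum_{l\le J}l^2g_l^2)^{1/2}$. The last sum is at least $G^2$. The vectors $r_{\Ic_l}$ are mutually orthogonal, so $\norm v\le2G/J^2$. Hence
\[
  E_\Fc-E_{\Ic_J}+\tfrac12\nu J^2g_J^2
  \ge\nu(g_\Fc^2-2\theta g_\Fc G+G^2)\ge(1-\theta)\nu g_\Fc^2 .
\]
The same computation from the other end, with $\Fc',\Ic_{2J},\dots,\Ic_{J+1}$ in place of $\Fc,\Ic_1,\dots,\Ic_J$ and all differences reversed, gives
\[
  E_{\Ic_{J+1}}-E_{\Fc'}+\tfrac12\nu J^2g_{J+1}^2\ge(1-\theta)\nu g_{\Fc'}^2 .
\]
Adding these two inequalities to \eqref{link} with $l=J$ proves \eqref{drop}.

By Lemma~\ref{lem:avg}, the right side of \eqref{drop} is at least $(1-\theta)(E_\Fc+E_{\Fc'})/\kappa$, and \eqref{rate} follows. Some $i\in\Fc_c$ has $\norm{r_i}^2\le E_i\le E_{\Fc_c}$. Lemma~\ref{lem:pair} then gives $\norm{r_j}^2\le\norm B^2E_{\Fc_c}$ for all $j$ in cycle $c$ outside $\Fc_c$. Every $j\ge\nu$ is of this form for some $c$, so $r_j\to0$.
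\end{proof}

Taking $m=1$ and $\nu=\lceil w/2\rceil$, we find that Theorem~\ref{thm:univ} is sharp up to a factor that tends to $4/\pi$.

\begin{cor}\label{cor:best}
The supremum $\tau_{\rm opt}(w)$ of the thresholds of all window rules of width $w$ satisfies
\[
  \sqrt{\lceil w/2\rceil^2-1}\le\tau_{\rm opt}(w)\le\cot\frac{\pi}{2w+2}.
\]
The lower bound holds already for BWI($1,\lceil w/2\rceil$), which uses no information about $A$.
\end{cor}

\begin{cor}\label{cor:lower}
BWI($m,\nu$) converges whenever $A$ is positive definite and $\tau(A)<\frac1{11}\nu m^{2/3}$.
\end{cor}

\begin{proof}
By Corollary~\ref{cor:one} we may assume that $\tau(A)\ge1$. Then $\sqrt{1+\tau(A)^2}\le\sqrt2\,\tau(A)<0.13\,\nu m^{2/3}$. Since $m\le2(J+1)^3$, we have $t_m\ge\frac29(J+1)^2\ge\frac29(m/2)^{2/3}>0.13\,m^{2/3}$. Thus $\theta<1$.
\end{proof}

\section{Restarted SCG}\label{sec:restart}

We now take $\nu=1$. If a cycle of FOM($m$) starts from the residual $r$, its directions lie in $\Kc_m(A,r)$. Every residual of the cycle therefore has the form $q(A)r$ with $q\in\Pc_m$ and $q(0)=1$. By Lemma~\ref{lem:gal}, the directions of a complete cycle span $\Kc_m(A,r)$, and the last residual is orthogonal to that space.

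Our examples have order $m+1$, so that this orthogonality fixes the direction of the new residual. Forsythe \cite{For} used this setting to exhibit two-cycles of restarted conjugate gradients, and Colbrook, Stepaniants and Townsend \cite{CST} use it for restarted GMRES on normal matrices. We need a version that does not assume normality.

\begin{lem}\label{lem:orbit}
Let $A$ be positive definite of order $m+1$. Suppose that real vectors $u_0,u_1,\dots$ and a number $\Gamma$ satisfy, for all $c\ge0$,
\begin{equation}\label{orbit}
  u_{c+1}^TBq(A)u_c=q(0)\quad(q\in\Pc_m),\qquad u_c^TBu_c=\Gamma .
\end{equation}
Then FOM($m$) with $b=u_0$ does not terminate, $r_{cm}=\Gamma^{-c}u_c$, and $E_{cm}=\Gamma^{-2c}E_0$.
\end{lem}

\begin{proof}
By \eqref{orbit}, $u_1\perp\Kc_m(A,u_0)$ and $u_1^TBu_0=1$. Thus $Bu_0\notin\Kc_m(A,u_0)$, and this space is not invariant under $A$. It therefore has dimension $m$ and equals $u_1^\perp$. Every residual $r$ of the first cycle satisfies $u_1^TBr=1$, so none is zero. The last one is a multiple of $u_1$, and hence equals $u_1/\Gamma$. Since residuals are homogeneous in the starting residual, the argument repeats in every cycle.
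\end{proof}

Let $\mu_0,\dots,\mu_m$ be distinct numbers with positive real parts, forming a set closed under conjugation. Lagrange interpolation gives
\begin{equation}\label{lagr}
  q(0)=\sum_{j=0}^m\ell_jq(\mu_j)\quad(q\in\Pc_m),\qquad
  \ell_j=\prod_{k\ne j}\frac{\mu_k}{\mu_k-\mu_j}.
\end{equation}
We obtain \eqref{orbit} by letting diagonal blocks of $A$ produce the terms of this sum.

\begin{lem}\label{lem:block}
Let $\{\mu_j:j\in\Nc\}$ be a subset of the nodes that is closed under conjugation. There are a real normal matrix $D$ of order $|\Nc|$ with these eigenvalues and real vectors $u_0,u_1,\dots$ such that, for all $c\ge0$ and $q\in\Pc_m$,
\[
  u_{c+1}^TD^{-1}q(D)u_c=\sum_{j\in\Nc}\ell_jq(\mu_j),\qquad
  u_c^TD^{-1}u_c=\sum_{j\in\Nc}|\ell_j|\frac{\re\mu_j}{|\mu_j|}.
\]
\end{lem}

\begin{proof}
For a real node $\mu$ with weight $\ell$, take the block $(\mu)$ and $u_c=|\ell\mu|^{1/2}(\operatorname{sign}\ell)^c$. A pair $\mu,\bar\mu$ has weights $\ell,\bar\ell$. For it, identify $\R^2$ with $\mathbb C$, so that $v^Tu=\re(\bar vu)$. Let the block be multiplication by $\mu$, and take $u_c=|2\ell\mu|^{1/2}e^{-\ii c\arg(\ell\mu)}$. Then $\bar u_{c+1}u_c=2\ell\mu$, and the two forms equal $2\re(\ell q(\mu))$ and $2|\ell\mu|\re(1/\mu)$. Now take the direct sum.
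\end{proof}

\subsection{The exact threshold for normal matrices}

For $\tau>0$ define
\[
  \gamma_m(\tau)=\frac{\tau^m}{(1+\sqrt{1+\tau^2})^{m-1}}=\tau e^{-(m-1)\delta},
  \qquad\text{where }\sinh\delta=1/\tau .
\]
This function increases from $0$ to $\infty$. Let $\tau_m$ be the root of $\gamma_m(\tau)=1$. Then $\tau_1=1$ and $\tau_2=\sqrt3$. The equation $\log\tau_m=(m-1)\operatorname{arsinh}(1/\tau_m)$ shows that $\tau_m\sim m/\log m$.

The polynomial in the next lemma is a weighted Chebyshev polynomial of the classical Bernstein--Szeg\H{o} form \cite[Section 2.6]{Sz}, and (b) is its usual equioscillation on a segment. The additional property that we need is the bound (a) on a whole half-strip.

\begin{lem}\label{lem:poly}
Let $\tau>0$ and $\gamma=\gamma_m(\tau)$. There is a real monic polynomial $\Pi$ of degree $m$ with the following properties.
\begin{itemize}
\item[(a)] If $\re\beta\ge1$ and $|\im\beta|\le\tau$, then $|\Pi(\beta)|\le|\beta|^{m-1}(\gamma+\re\beta-1)$.
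\item[(b)] There are points $\beta_j=1+\ii y_j$, with $\tau=y_0>\dots>y_m=-\tau$ and $y_{m-j}=-y_j$, at which $\Pi(\beta_j)=(-1)^j\ii^m\gamma|\beta_j|^{m-1}$.
\end{itemize}
\end{lem}

\begin{proof}
Substitute $\beta=1+\tau\sinh z$ and set
\[
  \Pi(\beta)=\tfrac12\gamma\tau^{m-1}
  \big(e^{z}\sinh^{m-1}(z+\delta)-e^{-z}\sinh^{m-1}(z-\delta)\big).
\]
The right side is a real Laurent polynomial in $e^z$ that is invariant under $e^z\mapsto-e^{-z}$. It is therefore a real polynomial in $\sinh z$. Its leading term is $(\tau e^z/2)^m$, so it is monic of degree $m$ in $\beta$.

(a) Write $z=\xi+\ii\eta$ with $\xi\ge0$ and $|\eta|\le\pi/2$, and put $t=\tanh\xi$. The condition $|\im\beta|\le\tau$ reads $\cosh\xi\,|\sin\eta|\le1$, that is, $\cos\eta\ge t$. Hence
\begin{equation}\label{strip}
  \re\beta-1=\tau\sinh\xi\cos\eta\ge\tau t\sinh\xi .
\end{equation}
Since $\beta=2\tau\sinh\frac{z+\delta}2\cosh\frac{z-\delta}2$, we have
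\[
  \frac{\Pi(\beta)}{\beta^{m-1}}=\frac\gamma2\big(e^z\Theta_1^{m-1}-e^{-z}\Theta_2^{m-1}\big),\qquad
  \Theta_1=\frac{\cosh\frac{z+\delta}2}{\cosh\frac{z-\delta}2},\quad
  \Theta_2=\frac{\sinh\frac{z-\delta}2}{\sinh\frac{z+\delta}2}.
\]
Let $R=(\cosh(\xi+\delta)/\cosh(\xi-\delta))^{1/2}\ge1$. As $\cos\eta\ge0$,
\[
  |\Theta_1|^2=\frac{\cosh(\xi+\delta)+\cos\eta}{\cosh(\xi-\delta)+\cos\eta}\le R^2,\qquad
  |\Theta_2|^2=\frac{\cosh(\xi-\delta)-\cos\eta}{\cosh(\xi+\delta)-\cos\eta}\le R^{-2}.
\]
By convexity, $\log R=\operatorname{artanh}(t\tanh\delta)\le t\delta$. With $\Delta=(m-1)\delta$ we conclude that $|\Pi(\beta)|/|\beta|^{m-1}\le\gamma\cosh(\xi+t\Delta)$. Since $0\le t<1$, the power series give $\cosh t\Delta\le1+t^2(\cosh\Delta-1)$ and $\sinh t\Delta\le t\sinh\Delta$. Therefore
\[
  \cosh(\xi+t\Delta)=\cosh\xi\,(\cosh t\Delta+t\sinh t\Delta)
  \le\cosh\xi\,(1-t^2+t^2e^\Delta)\le1+e^\Delta t\sinh\xi .
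\]
Multiply by $\gamma$, and use $\gamma e^\Delta=\tau$ and \eqref{strip}.

(b) For $z=\ii\eta$ we have $\tau\sinh(z+\delta)=|\beta|e^{\ii\vartheta}$ and $\tau\sinh(z-\delta)=-|\beta|e^{-\ii\vartheta}$, where $\tan\vartheta=\coth\delta\tan\eta$. The angle $\vartheta$ is odd in $\eta$ and increases with it from $-\pi/2$ to $\pi/2$. Thus
\[
  \Pi(\beta)=\ii^m\gamma|\beta|^{m-1}\cos(\psi-m\pi/2),\qquad\psi=\eta+(m-1)\vartheta .
\]
Let $\beta_j$ be the point at which $\psi=m\pi/2-j\pi$.
\end{proof}

\begin{theorem}\label{thm:normal}
Let $m\ge1$, $\tau>0$ and $\gamma=\gamma_m(\tau)$.
\begin{itemize}
\item[(a)] If $A$ is normal and positive definite and $\tau(A)\le\tau<\tau_m$, then FOM($m$) converges for every $b$, and each complete cycle satisfies
\[
  E_{(c+1)m}\le\Big(1-\frac{1-\gamma}{\kappa}\Big)^2E_{cm}.
\]
\item[(b)] There are a real normal matrix $A$ of order $m+1$ with $H=I$ and $\tau(A)=\tau$, and a vector $b\ne0$, for which FOM($m$) gives $\norm{r_{cm}}=\gamma^c\norm b$ for all $c$.
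\end{itemize}
Hence the threshold of FOM($m$) within the class of normal matrices is $\tau_m$.
\end{theorem}

\begin{proof}
(a) Scale so that $\lambda_{\min}(H)=1$. Every eigenvalue $\beta$ of $B$ then has $1\le\re\beta\le\kappa$ and $|\im\beta|\le\tau$. The polynomial $q(\mu)=\mu^m\Pi(1/\mu)$ lies in $\Pc_m$ and has $q(0)=1$. By Lemma~\ref{lem:poly}(a) and $\gamma<1$,
\[
  |\beta q(1/\beta)|\le\re\beta-(1-\gamma)\le\Big(1-\frac{1-\gamma}\kappa\Big)\re\beta .
\]
Let $r$ and $r'$ be the first and last residuals of a cycle. Then $B(r'-q(A)r)\in\Kc_m(A,r)$, so $r'^TBr'=r'^TBq(A)r$. Expanding in an orthonormal eigenbasis of $B$ and applying the Cauchy--Schwarz inequality, we get
\[
  r'^THr'\le\Big(1-\frac{1-\gamma}\kappa\Big)(r'^THr')^{1/2}(r^THr)^{1/2}.
\]

(b) Apply Lemma~\ref{lem:block} to all the nodes $\mu_j=1/\beta_j$, with $\beta_j$ from Lemma~\ref{lem:poly}(b), and set $A=D$. Then $H=I$ and $\tau(A)=\tau$. We have $\ell_j=\beta_j^m/\prod_{k\ne j}(\beta_j-\beta_k)$ and $\re\mu_j/|\mu_j|=1/|\beta_j|$. The product $\prod_{k\ne j}(\beta_j-\beta_k)$ is a positive multiple of $(-1)^j\ii^m$. Thus \eqref{orbit} holds with
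\[
  \Gamma=\sum_{j=0}^m\frac{|\beta_j|^{m-1}}{\prod_{k\ne j}|\beta_j-\beta_k|}
  =\frac1\gamma\sum_{j=0}^m\frac{\Pi(\beta_j)}{\prod_{k\ne j}(\beta_j-\beta_k)}=\frac1\gamma,
\]
because the last sum is the leading coefficient of $\Pi$. Lemma~\ref{lem:orbit} completes the proof.
\end{proof}

\begin{ex}\rm
For $m=2$ and $\tau=\sqrt{15}$ we have $\gamma=3$. Up to a scaling of $b$, the construction gives
\[
  A^{-1}=\begin{pmatrix}1&-\sqrt{15}&0\\ \sqrt{15}&1&0\\0&0&1\end{pmatrix},\quad
  b=\begin{pmatrix}2\\0\\1\end{pmatrix},\quad
  r_1=\frac12\begin{pmatrix}3\\ \sqrt{15}\\-6\end{pmatrix},\quad
  r_2=\frac32\begin{pmatrix}-1\\ \sqrt{15}\\2\end{pmatrix}.
\]
Here $\norm b^2=5$ and $\norm{r_2}^2=45$. Each later cycle triples the residual norm again.
\end{ex}

\subsection{Nonnormal matrices have a smaller threshold}

By Lemma~\ref{lem:orbit}, divergence occurs when $\Gamma<1$. In a normal block a real node contributes $|\ell_j|$ to $\Gamma$, and the weights $\ell_j$ add up to $1$. Two real nodes that share a nonnormal block can contribute much less. We therefore look for nodes that put most of the weight on two real points.

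\begin{lem}\label{lem:nodes}
There is an absolute constant $C_1$ with the following property. For every $m\ge125$ there are distinct nodes $\mu_0,\dots,\mu_m$, closed under conjugation, and a number $\varepsilon$ with $m^{-4/3}/C_1\le\varepsilon\le\frac12$, such that
\begin{itemize}
\item[(a)] $\mu_0=1-\sqrt{1-\varepsilon}$, \ $\mu_1=1+\sqrt{1-\varepsilon}$ \ and \ $\ell_0\mu_0+\ell_1\mu_1=0$;
\item[(b)] $\re(1/\mu_j)\ge\frac13$ and $|\im(1/\mu_j)|\le m^{2/3}$ for $j\ge2$;
\item[(c)] $\sum_{j\ge2}|\ell_j|\le\frac14$.
\end{itemize}
\end{lem}

\begin{proof}
Let $L=\lfloor m^{1/3}\rfloor\ge5$. Take the even number $m-1$ if $m$ is odd, or $m-4$ if $m$ is even, and write it as $NL+d$ with $N,d$ even and $2\le d\le2L$. Then $NL\ge L^3-2L-4\ge4L^2$, so
\[
  2d\le N\le 2m^{2/3},\qquad NL^2\le m^{4/3}.
\]
Let $0<\varepsilon\le1/(8NL^2)$, to be fixed below, and let $\zeta_0=\sqrt{1-\varepsilon}$. With the Chebyshev polynomial $T_L$, define
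\[
  X(\zeta)=T_L(4\zeta^N-3)\,(2\zeta^d-1)\,Y(\zeta),\qquad
  Y(\zeta)=\begin{cases}1,&m\text{ odd},\\
  \zeta(\zeta+2)(\zeta-\zeta_0^2/2),&m\text{ even}.\end{cases}
\]
The last two factors of $X$ serve only to make its degree $m-1$. The nodes are the numbers $\mu=1-\zeta$, where $\zeta$ runs through the zeros of $W(\zeta)=(\zeta^2-\zeta_0^2)X(\zeta)$, beginning with $\zeta_0$ and $-\zeta_0$. The estimates below show that these zeros are simple. The weight \eqref{lagr} of the node $1-\zeta$ is
\begin{equation}\label{weight}
  \ell=\frac{W(1)}{(1-\zeta)W'(\zeta)},\qquad 0<W(1)=\varepsilon Y(1)\le3\varepsilon .
\end{equation}
The odd part of the cubic $Y$ is $\zeta(\zeta^2-\zeta_0^2)$. Hence $X(\zeta_0)=X(-\zeta_0)$ for both parities of $m$. It follows that $W'(\zeta_0)=-W'(-\zeta_0)$, which gives (a).

To prove (c), we begin with two estimates for the solutions of $\zeta^k=x$, where $k\ge2$ is even and $0<x<1$:
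\begin{equation}\label{ring}
  |1-\zeta^2|\ge1-x^{2/k}\ge\frac{2(1-x)}k,\qquad
  \sum_{\zeta^k=x}\frac1{|1-\zeta|\,|1-\zeta^2|}\le\frac{k^2}{(1-x)^2}.
\end{equation}
The first is Bernoulli's inequality. For the second, $|1-\zeta|+|1+\zeta|\ge2$ implies that each term is at most $\frac34|1-\zeta|^{-2}+\frac14|1+\zeta|^{-2}$. The solutions are symmetric about $0$. Averaging the Fourier series of the Poisson kernel over the $k$th roots of unity, we thus bound the sum by
\[
  \sum_{\zeta^k=x}\frac1{|1-\zeta|^2}=\frac{k(1+x)}{(1-x)(1-x^{2/k})}\le\frac{k^2}{(1-x)^2}.
\]

Next we estimate
\[
  M=\sum_{X(\zeta)=0}\frac1{|1-\zeta|\,|1-\zeta^2|\,|X'(\zeta)|}.
\]
The zeros of $T_L(4x-3)$ are $\xi_l=(3+\cos\phi_l)/4\in(\frac12,1)$, where $\phi_l=(2l-1)\pi/(2L)$ and $1\le l\le L$. They satisfy
\[
  1-\xi_l=\tfrac12\sin^2(\phi_l/2)\ge\frac{(2l-1)^2}{8L^2}.
\]
If $x\in\mathbb C$ and $|x|\le\frac12$, then $|x-\xi_l|\ge|\frac12-\xi_l|$ for all $l$, so $|T_L(4x-3)|\ge|T_L(-1)|=1$. Also $|Y(\zeta)|\ge\frac17$ for $2^{-1/2}\le|\zeta|\le1$. The zeros of $X$ are of three kinds.
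\begin{itemize}
\item If $\zeta^N=\xi_l$, the derivative of the first factor of $X$ has modulus $4N|\zeta|^{N-1}L/\sin\phi_l\ge2NL/\phi_l$. Since $N\ge2d$, we have $|2\zeta^d-1|\ge\sqrt2-1$. Thus $|X'(\zeta)|\ge NL/(9\phi_l)$. By \eqref{ring}, the contribution of these zeros to $M$ is at most
\[
  \sum_{l=1}^L\frac{N^2}{(1-\xi_l)^2}\,\frac{9\phi_l}{NL}
  \le288\pi NL^2\sum_{l\ge1}\frac1{(2l-1)^3}.
\]
\item If $\zeta^d=\frac12$, then $|\zeta^N|\le\frac14$, and so $|X'(\zeta)|\ge d/7$. By \eqref{ring}, these zeros contribute at most $28d\le56L$.
\item If $Y(\zeta)=0$, then $\zeta$ is $0$, $-2$ or $\zeta_0^2/2\in[\frac14,\frac12]$. Here $|T_L(4\zeta^N-3)|\ge1$, $|2\zeta^d-1|\ge\frac12$, $|Y'(\zeta)|\ge\frac12$, $|1-\zeta|\ge\frac12$ and $|1-\zeta^2|\ge\frac34$. These zeros contribute at most $32$.
\end{itemize}
Therefore $M\le C_0NL^2$, where $C_0\ge1$ is an absolute constant that does not depend on $\varepsilon$.

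By the first part of \eqref{ring} and the last item, every zero of $X$ has $|1-\zeta^2|\ge1/(4NL^2)\ge2\varepsilon$. Hence $|\zeta^2-\zeta_0^2|\ge\frac12|1-\zeta^2|>0$ at these zeros, and all zeros of $W$ are simple. Now \eqref{weight} gives $\sum_{j\ge2}|\ell_j|\le6\varepsilon M$. The choice $\varepsilon=1/(24C_0NL^2)$ proves (c), with $C_1=24C_0$.

It remains to prove (b). The zero $\zeta=-2$ gives $1/\mu=\frac13$. All other zeros have $|\zeta|<1$, and so $\re(1/\mu)>\frac12$. A nonreal zero $\zeta=\varrho e^{\pm\ii\phi}$ has $2\pi/N\le\phi<\pi$, whence
\[
  \Big|\im\frac1{1-\zeta}\Big|=\frac{\varrho\sin\phi}{1-2\varrho\cos\phi+\varrho^2}
  \le\frac12\cot\frac\phi2\le\frac N{2\pi}\le m^{2/3}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:div}
There is an absolute constant $C_2$ such that, for every $m\ge1$, there are a real positive definite matrix $A$ of order $m+1$ with $\tau(A)\le C_2m^{2/3}$ and a vector $b$ for which the residual norms $\norm{r_{cm}}$ of FOM($m$) grow geometrically.
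\end{theorem}

\begin{proof}
For the finitely many $m<125$, use Theorem~\ref{thm:normal}(b) with $\tau=2\tau_m$. Let $m\ge125$, and take the nodes of Lemma~\ref{lem:nodes}. Lemma~\ref{lem:block} with $\Nc=\{2,\dots,m\}$ gives a normal matrix $D$ and vectors $u_c^D$. Set $A=F\oplus D$, where
\[
  F^{-1}=\begin{pmatrix}h_1&\sigma\\-\sigma&h_2\end{pmatrix},\qquad
  h_1=\frac2\varepsilon-\frac1{10},\quad h_2=\frac1{10},\quad
  \sigma=\Big(\frac1\varepsilon-h_1h_2\Big)^{1/2}.
\]
The matrix $F^{-1}$ has trace $2/\varepsilon$ and determinant $1/\varepsilon$, so $F$ has the eigenvalues $\mu_0$ and $\mu_1$. Since $h_1h_2\le1/(5\varepsilon)$, we have $2\sqrt{h_1h_2}\le\sigma\le\varepsilon^{-1/2}$. By Lemma~\ref{lem:nodes}(b), $\lambda_{\min}(H)=\frac1{10}$ and
\[
  \tau(A)\le10\max\{\varepsilon^{-1/2},m^{2/3}\}\le10\max\{\sqrt{C_1},1\}\,m^{2/3}.
\]

The weights add up to $1$, so Lemma~\ref{lem:nodes}(c) gives $\frac34\le\ell_0+\ell_1\le\frac54$. Put $\Gamma_F=(\ell_0+\ell_1)\sqrt{h_1h_2}/\sigma\le\frac58$, and define
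\[
  u_0^F=\sqrt{\Gamma_F/h_1}\;e_1,\qquad u_1^F=-\sqrt{\Gamma_F/h_2}\;e_2,\qquad u_{c+2}^F=-u_c^F .
\]
For every $c$ we have $(u_c^F)^TF^{-1}u_c^F=\Gamma_F$ and
\[
  (u_{c+1}^F)^TF^{-1}u_c^F=\ell_0+\ell_1,\qquad
  (u_{c+1}^F)^Tu_c^F=0=\ell_0\mu_0+\ell_1\mu_1 .
\]
In other words,
\[
  (u_{c+1}^F)^TF^{-1}q(F)u_c^F=\ell_0q(\mu_0)+\ell_1q(\mu_1)
\]
for $q\in\Pc_1$. Both sides vanish on multiples of the characteristic polynomial of $F$, so the identity holds for all $q$. By \eqref{lagr}, the vectors $u_c=u_c^F\oplus u_c^D$ satisfy \eqref{orbit} with $\Gamma\le\frac58+\frac14=\frac78$. Lemma~\ref{lem:orbit} gives $E_{cm}\ge(8/7)^{2c}E_0$.
\end{proof}

\begin{rem}\rm
The matrix just constructed for $m\ge125$ is normal apart from one $2\times2$ block. By Theorem~\ref{thm:normal}(a), when $m$ is large FOM($m$) converges for every normal positive definite matrix with the same value of $\tau(A)$.
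\end{rem}

\section{The threshold of block windows}\label{sec:lift}

To pass from $\nu=1$ to any $\nu$, we build a system on which BWI($m,\nu$) repeats each residual of FOM($m$) in $\nu$ orthogonal copies of the space.

\begin{lem}\label{lem:lift}
Let $\tilde A$ be positive definite, and suppose that FOM($m$) applied to $\tilde Ax=\tilde b$ has the nonzero residuals $\tilde r_0,\tilde r_1,\dots$. There is a positive definite matrix $A$ with $\tau(A)\le\nu(1+\tau(\tilde A))$ such that BWI($m,\nu$) with $b=e_1\otimes\tilde b$ has the residuals
\begin{equation}\label{lifted}
  r_{l\nu+i-1}=e_i\otimes\tilde r_l,\qquad l\ge0,\quad1\le i\le\nu .
\end{equation}
\end{lem}

\begin{proof}
Split $\tilde B=\tilde A^{-1}$ into its symmetric and skew-symmetric parts $\tilde H$ and $\tilde S$, and scale so that $\lambda_{\min}(\tilde H)=1$. With $e\in\R^\nu$, let
\[
  B=(I+\Sigma_\nu)\otimes I+ee^T\otimes(\tilde B-I).
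\]
Then $H=I+ee^T\otimes(\tilde H-I)$ has $\lambda_{\min}(H)\ge1$, and $S=\Sigma_\nu\otimes I+ee^T\otimes\tilde S$ has norm at most $\nu+\nu\tau(\tilde A)$. So $A=B^{-1}$ is positive definite and satisfies the stated bound.

Define $r_k$ by \eqref{lifted}, and let $x_k=B(b-r_k)$, so that $s_k=B(r_k-r_{k+1})$. We must show that these are the iterates of BWI($m,\nu$). Block $(i,j)$ of $B$ is $\tilde B$ for $i\ge j$ and $\tilde B-2I$ for $i<j$. Hence, with $\tilde s_l=\tilde B(\tilde r_l-\tilde r_{l+1})$,
\begin{equation}\label{steps}
  s_{l\nu+i-1}=\begin{cases}2\,e_i\otimes\tilde r_l,&i<\nu,\\
  e\otimes\tilde s_l-2(e-e_\nu)\otimes\tilde r_l,&i=\nu.\end{cases}
\end{equation}
In FOM($m$), the residuals $\tilde r_{cm},\dots,\tilde r_{(c+1)m}$ are mutually orthogonal, and $\tilde s_l\in\spn\{\tilde r_{cm},\dots,\tilde r_l\}$ for $cm\le l<(c+1)m$.

Suppose that BWI($m,\nu$) has produced $x_0,\dots,x_k$, and let $a=a_k=cm\nu$. By \eqref{rule}, $k\le(c+1)m\nu+\nu-2$, so $r_a,\dots,r_{k+1}$ are mutually orthogonal. An index $j=l\nu+\nu-1$ in $[a,k]$ has $cm\le l<(c+1)m$. Thus \eqref{steps} gives
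\[
  s_j\in\spn\{r_a,\dots,r_j\},\qquad a\le j\le k .
\]
The vectors $s_a,\dots,s_{k-1}$ are linearly independent, as are their images $r_j-r_{j+1}$ under $A$. Therefore $\Wc_k=\spn\{r_a,\dots,r_k\}$. It follows that $s_k\in\Wc_k$ and $r_{k+1}\perp\Wc_k$. By the uniqueness in Lemma~\ref{lem:gal}, the next iterate is $x_{k+1}$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $m,\nu\ge1$, the threshold $\tau^*(m,\nu)$ of BWI($m,\nu$) satisfies
\[
  \tfrac1{11}\,\nu m^{2/3}\le\tau^*(m,\nu)\le C\,\nu m^{2/3}.
\]
There is a positive definite system of order $(m+1)\nu$ with $\tau(A)\le C\nu m^{2/3}$ on which the residual norms $\norm{r_{cm\nu}}$ grow geometrically.
\end{theorem}

\begin{proof}
The lower bound is Corollary~\ref{cor:lower}. For the rest, apply Lemma~\ref{lem:lift} to the system of Theorem~\ref{thm:div} and take $C=C_2+1$.
\end{proof}

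\begin{rem}\rm
In terms of the width $w=(m+1)\nu-1$, the threshold has order $w^{2/3}\nu^{1/3}$. It reaches the optimal order $w$ of Corollary~\ref{cor:best} if and only if $\nu/w$ is bounded away from zero. The order $w+1$ of the examples is the least possible: if $n\le w$, Lemma~\ref{lem:gal} shows that BWI terminates before it drops a direction.
\end{rem}

\section{Conclusions and future work}\label{sec:con}

With a dynamic window of $w$ consecutive directions, the constant in the convergence condition $\tau(A)<1$ of \cite{HDOS} can be raised to order $w$ and no further. No adaptivity is needed to reach this order, since dropping half of the window at a time suffices. A complete restart gives only order $w^{2/3}$, and exactly $\tau_w\sim w/\log w$ on normal matrices.

These are worst-case statements in exact arithmetic. The examples use specially chosen right-hand sides, and we make no claim about typical ones. Apart from Corollary~\ref{cor:one}, our convergence results do not apply to a window of width $w>1$ that slides by one direction at each step.

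Two constants remain undetermined. The limit points of $\tau_{\rm opt}(w)/w$ lie in $[1/2,2/\pi]$, and it would be interesting to know whether some adaptive rule attains the upper end. We also made no attempt to optimize the constants of Theorem~\ref{thm:main}, and we do not know whether $\tau^*(m,1)/m^{2/3}$ has a limit.

\begin{thebibliography}{99}

\bibitem{CST} M.~J. Colbrook, G.~Stepaniants, and A.~Townsend.
A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics.
arXiv:2609.04659, 2026.

\bibitem{DY} Y.-H. Dai and J.~Yuan.
Study on semi-conjugate direction methods for non-symmetric systems.
\emph{Int. J. Numer. Meth. Engng}, 60:1383--1399, 2004.

\bibitem{EES} S.~C. Eisenstat, H.~C. Elman, and M.~H. Schultz.
Variational iterative methods for nonsymmetric systems of linear equations.
\emph{SIAM J. Numer. Anal.}, 20:345--357, 1983.

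\bibitem{For} G.~E. Forsythe.
On the asymptotic directions of the $s$-dimensional optimum gradient method.
\emph{Numer. Math.}, 11:57--76, 1968.

\bibitem{FGS} A.~Frommer, S.~G\"uttel, and M.~Schweitzer.
Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices.
\emph{SIAM J. Matrix Anal. Appl.}, 35:1602--1624, 2014.

\bibitem{HDOS} N.~Huang, Y.-H. Dai, D.~Orban, and M.~A. Saunders.
A semi-conjugate gradient method for solving unsymmetric positive definite linear systems.
arXiv:2206.02951, 2022.

\bibitem{KDG} I.~Kuruzov, I.~Dorofeev, and A.~Gasnikov.
Forgetting matters: when subspace optimization accelerates without the strong convexity parameter.
arXiv:2611.00727, 2026.

\bibitem{Notay} Y.~Notay.
Flexible conjugate gradients.
\emph{SIAM J. Sci. Comput.}, 22:1444--1460, 2000.

\bibitem{Saad} Y.~Saad.
Krylov subspace methods for solving large unsymmetric linear systems.
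\emph{Math. Comp.}, 37:105--126, 1981.

\bibitem{Sch} M.~Schweitzer.
Any finite convergence curve is possible in the initial iterations of restarted FOM.
\emph{Electron. Trans. Numer. Anal.}, 45:133--145, 2016.

\bibitem{Sz} G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}. 4th edition, American Mathematical Society, 1975.

\bibitem{YGPC} J.~Y. Yuan, G.~H. Golub, R.~J. Plemmons, and W.~A.~G. Cec\'ilio.
Semi-conjugate direction methods for real positive definite systems.
\emph{BIT}, 44:189--207, 2004.

\bibitem{ZW} L.~Zhou and H.~F. Walker.
Residual smoothing techniques for iterative methods.
\emph{SIAM J. Sci. Comput.}, 15:297--312, 1994.

\end{thebibliography}
\end{document}
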